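# Simplifying a Tensor Language: Optimal Cost Exponents for Polynomial Programs with Affine Indexing and Tiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** How cheap can a compiler make a tensor program, and how can it know that nothing cheaper exists? We answer this for the tensor language of Bernstein et al. without black-box functions or data-dependent predicates. The compiler may emit any equivalent program of that fragment, and may tile loops by powers of a symbolic tile size. For every such program we compute a rational number $\sigma$. For each $\varepsilon>0$ we construct an implementation of cost $O(N^{\sigma+\varepsilon})$ on arrays with extents below $N$, and we prove that none has cost $O(N^{\sigma-\varepsilon})$. The lower bound allows arbitrary cancellation and uses no complexity assumption. The exponent can be fractional, so tiling can save a polynomial amount of arithmetic. As an application, we give least-squares losses for which one Hessian-vector product per coordinate is an optimal way to compute the Laplacian in this language.

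## 1 Introduction

We give a simplifier for polynomial tensor programs with affine indexing, and prove that the cost exponent it reaches cannot be improved by any other such program, tiled or not.

Our starting point is the language ATL of Bernstein, Mara, Li, Maclaurin and Ragan-Kelley [7]. It combines array generation, summation and Iverson brackets $[p]$, and its cost model charges nothing for work under a false bracket. They show that an adjoint derivative costs at most a constant times the program *as written*. They also point out that algebraic simplification can change asymptotic costs, but comes with no guarantee. This leaves open what a program, or any of its derivatives, ought to cost.

The answer can be unexpected. Take six $n\times n$ matrices and compute

$$\sum_{u,v,a,b,c<n}[a+b<c]\cdot A[u,a]\,A'[v,a]\cdot B[u,b]\,B'[v,b]\cdot C[u,c]\,C'[v,c]. \tag{1}$$

Without the bracket, a good contraction order costs $O(n^3)$. With $a+b=c$ in the bracket, a different order costs $O(n^3)$. With the inequality, no untiled program of our fragment runs in $o(n^4)$, even if prefix sums are free. With tiling, the optimal exponent is exactly $10/3$.

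We therefore ask: **given a tensor program, what is the least asymptotic cost of an equivalent one, and can a compiler attain it?** Our contributions are:

- An algorithm that computes the optimal cost exponent, over all tiled implementations, of any ATL program without black-box functions or relational predicates. It attains this exponent to within any $\varepsilon>0$ (Theorem 6.6).
- A lower bound technique that survives cancellation (Lemma 6.1). For a plain tensor contraction, no untiled program of the fragment beats the best contraction order, at any shape, by more than a constant depending on that program (Corollary 7.1).
- A tight failure, in this language, of the cheap gradient principle at second order. For each $r$ there is a loss of cost $O(n^{r+1})$ whose Laplacian and Hessian diagonal have exponent $2r+1$ (Theorem 7.3).

These lower bounds concern a language, not all arithmetic circuits. The language has no recursion, no products of two loop indices and no transcendental primitives. Our results imply that it cannot express polynomially faster matrix multiplication or convolution. We make no claim that the simplifier itself is fast.

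## 2 Examples and Overview

### 2.1 An Unequal Example

There are two natural plans for (1). Plan I multiplies each matrix by its primed partner, then combines the three results for each pair $(u,v)$. Plan II multiplies the unprimed matrices and sums over $u$, does the same for the primed ones and $v$, then combines the two results. Their exponents are:

| | no constraint | $a+b=c$ |
|---|---|---|
| Plan I, pairing | 3 | 3 |
| Plan I, combining | 2 | 4 |
| Plan II | 4 | 3 |

Now write every index with $k$ digits in base $m$, where $n<N=m^k$. Let $t_l$ be the value of $c-a-b$ computed from the leading $l$ digits only, so $t_0=0$. The inequality is certainly true if $t_l\ge2$ and certainly false if $t_l\le-1$.

Split the sum according to the first $l$, if any, with $t_l\notin\{0,1\}$, and according to the earlier values $t_j$. Within one part, each earlier digit satisfies an equation
$$c_j-a_j-b_j=t_j-mt_{j-1}.$$
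The later digits are unconstrained. We can enumerate digit $l$ at the price of a factor $m^{O(1)}=N^{O(1/k)}$.

If a fraction $\theta$ of the digits satisfy equations, Plan I has exponent $\max(3,2+2\theta)$ and Plan II has exponent $4-\theta$. Each part may use its own plan. The worst part has $\theta=2/3$ and exponent $10/3$.

### 2.2 Differences That Matter

Subtraction creates two difficulties. First, a competing program may compute many unwanted products and cancel them, as in $[i=j]=[i\le j]-[i<j]$. Counting arguments for monotone circuits then fail. We will apply finite differences to the competing program until only faces of its iteration domains remain. Faces inherit the program's contraction order, and we can count on them.

Second, the source program may itself cancel. Adding to (1) the same sum with $[c\le a+b]$ lowers the exponent to $3$. So the exponent cannot be read off the predicates in the text. We will attach a finite-dimensional algebra to the program, which detects the equations on digits that matter together.

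**Overview.** After discussing prior work (§3), we define the language and its costs (§4). We derive one normal form for competing programs and another for the source program (§5). These give matching bounds (§6), which we apply to contractions and derivatives (§7).

## 3 Relation to Prior Work

### 3.1 Simplifying Tensor Code

**Rewriting.** Liu et al. [21] verify scheduling rewrites for ATL, and superoptimizers such as Prism [29] search among equivalent tensor programs. Gautam and Rajopadhye [15] lower the complexity of polyhedral reductions by reusing partial results. Yang et al. [30] and Narmour et al. [25] extend that method. To our knowledge, none of these works determines the best cost over all equivalent programs.

**Contraction orders and widths.** The best order for contracting a tensor network is governed by treewidth [22]. The width of a subspace in §4.3 and the contraction scheme of Lemma 6.4 come from tree realizations of linear codes, due to Forney [13] and Kashyap [18].

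Splitting a sum and giving each part its own plan is the idea behind Marx's submodular width [24]. Abo Khamis et al. treat additive inequalities with range-searching structures [2]. They also reduce intersection joins to equality joins on bit strings, and back [1]. That reduction is the closest precedent we know for our use of digits. We treat dense arrays and arbitrary Presburger predicates, and our reductions end in unconditional lower bounds.

### 3.2 Lower Bounds

**Restricted circuits.** Strong bounds are known for monotone circuits [17], including treewidth characterizations [19], and for symmetric circuits [11, 12]. Our programs need be neither. They can subtract, and they can order and add indices.

**Derivatives.** Gradients are cheap [6, 16], while optimal Jacobian accumulation is NP-complete [26]. Martens et al. [23] give evidence that Hessian diagonals are not cheap, by a reduction from matrix multiplication. Theorem 7.3 gives an unconditional, nearly quadratic gap in our more restricted model.

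**Tools.** Reading Presburger formulas digit by digit is classical [9], as are linear representations of functions of digit strings and their algebras [4, 8]. Discarding polyhedra that are invariant along a line is familiar from the theory around Brion's theorem [5, 10].

## 4 Language Definition

### 4.1 Programs, Tiling and Cost

An *ordinary program* is an expression of the following fragment of ATL, where $\boxplus$ generates an array.

$$\begin{aligned}
e&::=x\mid c\mid e+e\mid e\cdot e\mid (e,e)\mid \pi_0e\mid\pi_1e\mid \boxplus_{i<a}\,e\mid \textstyle\sum_{i<a}e\mid e[a]\mid [p]\cdot e\mid \mathbf{let}\ x=e\ \mathbf{in}\ e\\
p&::=a<a\mid a\le a\mid a=a\mid p\wedge p\mid p\vee p\mid \exists_{i<a}\,p\\
a&::=i\mid n\mid z\mid a+a\mid z\cdot a\qquad(z\in\mathbb Z)
\end{aligned}$$

Constants $c$ are rational and arithmetic is on scalars. Loops start at $0$, and their bounds mention no loop indices. Inputs and outputs are tuples of real tensors whose extents are size variables. An out-of-range read returns $0$. We omit ATL's black-box functions and relational predicates.

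We use the input-output-sensitive cost of [7]. It counts the scalar additions and multiplications executed, plus the number of input and output entries. A false bracket skips its body, a guarded nest of sums pays only for its true iterations, and index arithmetic is free.

A *tiled program* has one more size variable $m$ and one more production, $a::=m\cdot a$. It can therefore split, merge and stride loops by any polynomial in $m$.

**Definition 4.1.** A tiled program is a *$k$-level implementation* of an ordinary program $e$ if, for some $q\ge1$, it agrees with $e$ whenever $q$ divides $m$ and all sizes are below $N=m^k$. Such $m$ and sizes are *admissible*. The implementation *has exponent $c$* if its cost is $O(N^c)$ in all admissible cases.

For given sizes, the least admissible $m$ makes $N$ at most a constant times the largest size. An ordinary program equivalent to $e$ is a 1-level implementation. Substituting $m^t$ for $m$ turns a $k$-level implementation into a $kt$-level one with the same bounds in terms of $N$. We call this *refinement*.

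### 4.2 Programs Denote Kernels

Give each tuple component of each subexpression an array, indexed by the enclosing loop variables and by its own axes. Set this array to zero wherever an enclosing bound or bracket fails. Each array is then an input, the scalar $1$, or is defined from earlier arrays in one of two ways:

$$X[i]=\sum_t c_t\sum_{j,j'}[p_t(i,j,j')]\cdot Y_t[j],\qquad\qquad X[i]=[p(i)]\cdot Y[i]\cdot Z[i]. \tag{2}$$

This is a variant of the Tensor SSA form of [7]. In the second case, $p(i)$ holds exactly when the multiplication is executed.

Substitute these definitions into each other and distribute. Give each occurrence of an array fresh index variables, tied to those of its parent by predicates. Each output becomes a finite sum of *terms*. A term is a constant times a sum, over the solutions of a conjunction of predicates, of a product of input entries. It has a parse tree, and each predicate concerns a single vertex or edge of that tree.

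For an output tensor $F$ and a list of inputs $x_1,\dots,x_p$, possibly with repetitions, define the *kernel*

$$K(n;i_0,\dots,i_p)=\left.\frac{\partial^pF[i_0]}{\partial x_1[i_1]\cdots\partial x_p[i_p]}\right|_{\text{all inputs}=0},$$

taken to be zero out of range. Here $n$ is the vector of sizes. We call $0,\dots,p$ the *ports* of $K$. A program has finitely many nonzero kernels, and they determine it by Taylor's formula. Equivalent programs have the same kernels.

A kernel is obtained by taking the terms with $p$ input reads and assigning the reads to ports in all possible ways. For an ordinary program it is thus a rational combination of Presburger counting functions. We use the following result.

**Fact 4.2** (Woods [28, Theorem 1.10]). Suppose a Presburger formula has finitely many solutions for each value of its parameters $y\in\mathbb N^D$. Then their number is a piecewise quasi-polynomial in $y$. That is, there are finitely many rational polyhedral pieces and a modulus such that it is a polynomial on each residue class of each piece.

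The proof is constructive; see also [28, §5].

### 4.3 Width

A *tree* is an unrooted tree whose leaves are the ports and whose other vertices, called *nodes*, have degree three. A node $\nu$ splits the ports into three *branches* $B_1,B_2,B_3$.

Let $W$ be a rational subspace of the space of all port indices. Write $W_B$ for the vectors of $W$ that vanish outside the ports $B$, and put

$$W^\nu=W_{B_1}+W_{B_2}+W_{B_3},\qquad \delta_\nu(W)=\dim W-\dim W^\nu,\qquad \operatorname{width}(W)=\min_T\max_{\nu\in T}\delta_\nu(W).$$

An empty maximum is $0$. For a plain contraction, $\delta_\nu$ counts the index variables that appear in at least two branches. If the index of each port is a concatenation of two blocks, then $\delta_\nu(W\oplus W')=\delta_\nu(W)+\delta_\nu(W')$.

## 5 Normal Forms

### 5.1 Templates

A *template* consists of a tree, an integer matrix $A$ acting on variables $z$, and a coordinate projection $\pi$ that selects the port indices from $z$. For each node $\nu$, it also partitions the variables into the *own variables* of $\nu$ and three classes, one per branch. We require that:

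- the index of each port lies in the class of its branch;
- each row of $A$ involves at most one class, besides the own variables.

An *instance* is given by an integer vector $b$ such that the set $Q$ of integer solutions of $Az\le b$ is finite. It denotes the function
$$(\pi_*1_Q)(i)=\#\{z\in Q:\pi z=i\}.$$
Its *load* is the largest number of values that the own variables of any one node take on $Q$.

A *reindexing* is a tuple of affine maps $\varphi_t$, one per port, with coefficients in $\mathbb Z[m]$. Each has as its domain the integer points of a cube of side $m$. The corresponding *pullback* of $K$ at sizes $n$ is
$$(j_0,\dots,j_p)\mapsto K(n;\varphi_0(j_0),\dots,\varphi_p(j_p)).$$

**Lemma 5.1.** *Let $K$ be a kernel with at least three ports.*

*(a) For any ordinary program with kernel $K$, there is a finite list of templates with the following property. For every $n$, the function $K(n;\cdot)$ is a linear combination of one instance of each, and every load is at most the number of multiplications executed.*

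*(b) For any $k$-level implementation and any fixed reindexing, the same holds for the pullback restricted to any box, at all admissible $m\ge2$ and $n$.*

*Proof.* (a) Take a term with $p$ reads assigned to ports. In its parse tree, prune the subtrees without reads and suppress the vertices of degree two. This gives a tree whose nodes are the multiplications with a read in both operands.

The own variables of a node are its indices $i$ in (2). Its three classes are the variables of the left operand, those of the right operand, and all the rest. No predicate involves two classes. The guard $p(i)$ is among the predicates, so each value of the own variables names an executed multiplication.

By Presburger quantifier elimination, each predicate is a disjoint union of systems of inequalities and congruences. Replace each congruence by an equation with a fresh, uniquely determined variable. That variable joins the class of its predicate, or the third class if the predicate has only own variables. Distributing over the disjoint unions gives finitely many templates. The sizes affect only the right-hand sides.

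(b) Attach to port $t$ the predicate $i_t=\varphi_t(j_t)$ and the bounds of the box, and make $j_t$ the port index. All other index variables, and all sizes, have absolute value below $m^r$ for a fixed $r$. Replace each of them, after adding $m^r$, by its base-$m$ digits. This changes neither the counts nor the loads.

Every comparison now has the form $\sum_{l\ge0}m^lh_l\le g$. Here $g$ is constant and each $h_l$ is a fixed affine form in the digits, so $h_l=O(m)$. The comparison is equivalent to
$$\sum_{l\ge1}m^{l-1}h_l\le g',\qquad g'=\lfloor(g-h_0)/m\rfloor .$$
The carry $g'$ ranges over a fixed finite set. For each value, the condition $mg'\le g-h_0<m(g'+1)$ is linear in the digits and $m$. By induction on the degree in $m$, every predicate is a Presburger formula in the digits and $m$.

Now argue as in (a). The value $m$, the digits of the sizes and the bounds of the box affect only right-hand sides. ∎

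### 5.2 Digit Form

Fix a kernel $K$ of an ordinary program, and regard it as a function of $y=(n,i_0,\dots,i_p)\in\mathbb N^D$. By Fact 4.2, it is a finite sum of products of three kinds of factor:

- a polynomial;
- a function of $y$ modulo some fixed $q_0$;
- brackets $[h(y)\ge c]$, with $h$ in a finite set $H$ of integer linear forms.

Choose an integer $C$ that bounds every $|c|$ and every $\|h\|_1$. Let $\mathrm{Pol}$ be the space of polynomials of at most the degree that occurs, and $\mathrm{Per}$ the space of functions on $(\mathbb Z/q_0)^D$. Let $\mathrm{Step}_h$ be the space of functions $\mathbb Z\to\mathbb Q$ that are constant above $C$ and constant below $-C$. Put
$$\mathcal V=\mathrm{Pol}\otimes\mathrm{Per}\otimes\bigotimes_{h\in H}\mathrm{Step}_h .$$
An element of $\mathcal V$ denotes a function of $y$: evaluate each step function at $h(y)$ and multiply the factors. Let $\kappa\in\mathcal V$ denote $K$, and let $\lambda:\mathcal V\to\mathbb Q$ be evaluation at $y=0$.

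For a positive multiple $s$ of $q_0$ and an integer vector $d\in[0,s)^D$, let $\Lambda(s,d)$ act on $\mathcal V$ by substituting $sy+d$ for $y$. On $\mathrm{Step}_h$ this sends $g(t)$ to $g(st+h(d))$. Since $|h(d)|\le(s-1)C$, it preserves that space and both limiting values. We also allow $\Lambda(1,0)=1$. Then

$$\Lambda(s',d')\Lambda(s,d)=\Lambda(ss',\,d+sd'),\qquad \lambda\Lambda(s,d)\kappa=K(d). \tag{3}$$

These operators therefore span a finite-dimensional $\mathbb Q$-algebra $\mathcal A$. By the Wedderburn principal theorem [27],
$$\mathcal A=J\oplus\bigoplus_\alpha S_\alpha .$$
Here $J$ is an ideal with $J^{\ell+1}=0$ for some $\ell$. The $S_\alpha$ are simple algebras with units $1_\alpha$, and $S_\alpha S_\beta=0$ for $\alpha\ne\beta$. Write $\Lambda=R+\sum_\alpha\Lambda_\alpha$ accordingly.

All of this is computable. The entries of $\Lambda(s,d)$ are polynomials on finitely many Presburger sets. Each such set is effectively a finite union of affine images of sets $\mathbb N^t$. On each of these, the span of the values is the span of the coefficients, so we obtain $\mathcal A$. The radical $J$ and the simple components of $\mathcal A/J$ are computable [14], and a complementary subalgebra can be found by enumeration.

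The next lemma says that, apart from the nilpotent part $R$, each digit is subject only to equations.

**Lemma 5.2.** *One can compute a multiple $q$ of $q_0$ and, for each $\alpha$, an integer $j_\alpha\ge0$ and a finite set of* pieces *$(x,u,V,M)$. In a piece, $x\in[0,1]^D$ is rational, $u\in\mathbb Z^D$, $V\subseteq\mathbb Q^D$ is a subspace, and $0\ne M\in S_\alpha$. For all positive multiples $m$ of $q$:*

*(a) each $mx+u$ is an integer point of $[0,m)^D$, the cosets $mx+u+V$ belonging to $\alpha$ are disjoint, and*
$$\Lambda_\alpha(m,d)=m^{j_\alpha}\sum_{(x,u,V,M)}[d\in mx+u+V]\;M;$$

*(b) $V$ vanishes in every coordinate where $x$ is $0$ or $1$;*

*(c) for some fixed $\eta>0$ and all large $m$, any coset of $\alpha$ that comes within $\eta m$ of the point $mx$ of a piece of $\alpha$ has the same $x$ and $V$ as that piece.*

*Proof.* We filter each factor of $\mathcal V$ by invariant subspaces, and describe the action of $\Lambda(s,d)$ for $q_0\mid s$.

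- Filter $\mathrm{Pol}$ by degree. The action on the $j$th quotient is multiplication by $s^j$.
- In $\mathrm{Per}$, the action is the identity on constants and zero on the quotient.
- In $\mathrm{Step}_h$, the functions supported in $[-C,C]$ form an invariant subspace, and the action on the quotient is the identity. In the basis of point masses, the entries on this subspace are $[h(d)=c-sc']$, for $|c|,|c'|\le C$.

So $\mathcal V$ has a filtration whose quotients are tensor products of these. On each quotient there are an exponent $j$ and a matrix $A$ with rows from $H$ such that every entry of $\Lambda(s,d)$ is $0$ or of the form $s^j[Ad=c-sc']$.

Since $\mathcal V$ is a faithful module, the simple module of $S_\alpha$ is a subquotient of one of these quotients. Hence $\Lambda_\alpha$ is a linear function of the matrix on that quotient:
$$\Lambda_\alpha(m,d)=m^{j_\alpha}\sum_{c,c'}[Ad=c-mc']\,M_{c,c'} .$$
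The sum is over finitely many pairs of integer vectors. For large $m$ the right-hand sides $c-mc'$ are distinct.

Fix $c'$ and let $X=\{x\in[0,1]^D:Ax=-c'\}$. If $X$ is empty, then by compactness $c'$ contributes nothing for large $m$. Otherwise let $I_0$ and $I_1$ be the coordinates that are identically $0$ and identically $1$ on $X$. By averaging, choose a rational $x\in X$ whose other coordinates lie strictly between $0$ and $1$. Let $V$ consist of the vectors of $\ker A$ that vanish on $I_0\cup I_1$.

If $d$ lies in the cube and $Ad=c-mc'$, then $u=d-mx$ lies in the polyhedron
$$Au=c,\qquad u_{I_0}\ge0,\qquad u_{I_1}\le-1 .$$
A recession direction of this polyhedron, added in a small amount to $x$, stays in $X$. It therefore vanishes on $I_0\cup I_1$. So those coordinates of $u$ are bounded, and the integer points of the polyhedron lie in finitely many cosets of $V$. If $M_{c,c'}\ne0$, take one piece for each of these cosets.

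Choose $q$ large and divisible by all denominators of the points $x$. Then (a) and (b) hold. The required threshold is computable because the conditions are Presburger.

For (c), a point $d$ within $\eta m$ of $mx$ has $Ad=-mc'+O(\eta m)$. For small $\eta$ and large $m$ this determines the integer vector $c'$, and hence $x$ and $V$. ∎

The *type* of a piece is the subspace of $V$ on which the size coordinates vanish. We view it as a subspace of the port indices. Call a sequence $\alpha_1,\dots,\alpha_r$ *live* if
$$\lambda\,\mathcal A\,1_{\alpha_r}\mathcal A\cdots\mathcal A\,1_{\alpha_1}\mathcal A\,\kappa\ne\{0\}.$$
Liveness is decidable by linear algebra. It is preserved by deleting an entry or by repeating an entry in place.

**Definition 5.3.** Put
$$w(K)=\max_{\alpha_1,\dots,\alpha_r}\ \max_\theta\ \min_T\ \max_{\nu\in T}\ \sum_W\theta_W\,\delta_\nu(W).$$
The first maximum is over live sequences with distinct entries. The second is over probability distributions on the types of their pieces. As before, an empty maximum is $0$.

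Exchanging $\min_T\max_\nu$ for a maximum over all ways to select one node in each tree leaves finitely many rational linear programs. So $w(K)$ is rational and computable.

## 6 Optimal Cost

### 6.1 Removing Cancellation

**Lemma 6.1.** *Fix a finite list of templates and a subspace $W$. There is a constant $\gamma$ with the following property. Let $G\neq0$ be a linear combination of one instance of each template, all of load at most $L$. Then there is a coset $U$ of $W$ such that $U\cap\operatorname{supp}G$ is nonempty and is a union of at most $\gamma$ sets of the following kind: for some tree $T$, the set meets at most $L$ cosets of $W^\nu$ for every $\nu\in T$.*

*Proof.* Write $(\tau_rf)(z)=f(z-r)$. Consider one template. Call a set $I$ of its rows *good* if $\pi(\ker A_I)\subseteq W$. For every other $I$, choose an integer vector $r_I\in\ker A_I$ with $\pi r_I\notin W$. Put
$$\nabla=\prod_{I\text{ not good}}(1-\tau_{r_I}).$$
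Let $E$ be the set of subset sums of the $r_I$. Let the integer $C$ bound $|a\cdot v|$ for all rows $a$ and all $v\in E$. None of this depends on the instance.

*Only good faces survive.* Suppose $(\nabla1_Q)(z)\ne0$. Then $z-v\in Q$ for some $v\in E$. Let $I$ be the set of rows with $|a\cdot z-b_a|\le C$. Every other inequality has constant truth value on $z-E$, and so holds throughout $z-E$. On that set, $1_Q$ therefore agrees with the indicator of $\{z':A_Iz'\le b_I\}$.

If $I$ were not good, the factor $1-\tau_{r_I}$ would annihilate this indicator. So $I$ is good, and $z-v$ lies in a set
$$F=\{z'\in Q:A_Iz'=b_I-g\},\qquad g\in\{0,\dots,2C\}^I.$$
Call such a set, with $I$ good, a *good face*. We have shown that $\nabla1_Q$ is supported on boundedly many translates of good faces.

*Good faces meet few cosets.* Suppose $z,z'\in F$ agree on the own variables of $\nu$. Split $z-z'\in\ker A_I$ into its parts in the three classes. Each row involves at most one class, so each part lies in $\ker A_I$. The image of each part under $\pi$ thus lies in $W$ and is supported on one branch. Hence $\pi z-\pi z'\in W^\nu$. It follows that $\pi F$ meets at most $L$ cosets of $W^\nu$, and so does every translate of $\pi F$.

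*Part of $G$ survives.* Let $\Delta$ be the product of the operators $1-\tau_{\pi r_I}$ over all templates and all $I$ that are not good. Since $\pi_*\tau_r=\tau_{\pi r}\pi_*$, the function $\Delta G$ is supported on boundedly many translates of sets $\pi F$.

Choose a linear form $f$ that vanishes on $W$, is nonzero on every $\pi r_I$, and separates the finitely many cosets of $W$ that meet $\operatorname{supp}G$. Let $U$ be the one among those cosets on which $f$ is largest. In the expansion of $\Delta$, exactly one term $\pm\tau_{v^*}$ maximizes $f$ on its shift. For $i\in U$, every other term of $(\Delta G)(i+v^*)$ evaluates $G$ at a point where $f$ exceeds $f(U)$, and so vanishes. Therefore $(\Delta G)(i+v^*)=\pm G(i)$ on $U$. The cover of $\operatorname{supp}\Delta G$, shifted by $-v^*$, covers $U\cap\operatorname{supp}G$. ∎

**Lemma 6.2.** *Suppose a $k$-level implementation of a program with kernel $K$ executes $O(m^c)$ multiplications, where $c\ge0$. Fix a subspace $W$ and a finite list of reindexings. For infinitely many admissible $m$, suppose there is a function $G\ne0$ such that:*

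- *$G$ is a linear combination of one pullback of $K$ per reindexing, each at sizes below $m^k$, restricted to a box;*
- *every coset of $W$ that meets $\operatorname{supp}G$ contains $\Omega(m^{\dim W})$ points of it.*

*Then $c\ge\operatorname{width}(W)$.*

*Proof.* We may assume that there are at least three ports. By Lemmas 5.1(b) and 6.1, there are a tree $T$ and a set of $\Omega(m^{\dim W})$ points that meets $O(m^c)$ cosets of $W^\nu$ for every $\nu\in T$. Each such coset has at most $m^{\dim W^\nu}$ integer points in a cube of side $m$. Thus $m^{\operatorname{width}(W)}=O(m^c)$. ∎

### 6.2 The Lower Bound

**Proposition 6.3.** *If an implementation of $e$ executes $O(N^c)$ multiplications, where $c\ge0$, then $c\ge w(K)$ for every kernel $K$ of $e$.*

*Proof.* Assume $w(K)>0$, and take a live sequence and a distribution $\theta$ that attain it. By refinement, we may take the number of levels $k$ as large as we like.

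By deleting and repeating entries, form a live sequence $\alpha_1,\dots,\alpha_r$, with a piece $(x_l,u_l,V_l,M_l)$ of $\alpha_l$ at each position $l$. Do this so that each type $W'$ occurs $\lfloor\theta_{W'}(k-1)\rfloor$ times. Then $r\le k-1$. If $W_l$ is the type at position $l$ and $W=\bigoplus_lW_l$, then

$$\operatorname{width}(W)\ge k\,w(K)-O(1), \tag{4}$$

with a constant independent of $k$. We construct a function $G$ to which Lemma 6.2 applies.

*Step 1: remove the nilpotent part.* Write $1_l=1_{\alpha_l}$ and $J^0=\mathcal A$. Choose $t_0,\dots,t_r\ge0$ with the largest possible sum such that
$$\lambda J^{t_r}1_rJ^{t_{r-1}}\cdots1_1J^{t_0}\kappa\ne\{0\}.$$
A choice exists by liveness, and the sum is at most $\ell$. Pick $a_l\in J^{t_l}$ such that the multilinear form
$$\Phi(X_1,\dots,X_r)=\lambda\,a_rX_ra_{r-1}\cdots X_1a_0\,\kappa,\qquad X_l\in1_l\mathcal A1_l,$$
is nonzero at $(1_1,\dots,1_r)$. By maximality, $\Phi$ vanishes whenever some $X_l$ lies in $1_lJ1_l$.

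Since $S_{\alpha_l}$ is simple, $1_l$ is a sum of products $bM_lb'$ with $b,b'\in S_{\alpha_l}$. So there are $b_l,b_l'\in S_{\alpha_l}$ with $\Phi(b_1M_1b_1',\dots,b_rM_rb_r')\ne0$. For digit vectors $d_l\in[0,m)^D$, define
$$G_0(d_1,\dots,d_r)=\Phi\big(b_1\Lambda(m,d_1)b_1',\dots,b_r\Lambda(m,d_r)b_r'\big).$$
The factors $b_l,b_l'$ annihilate the other simple components of $\Lambda$ and send $R$ into $1_lJ1_l$. Hence $G_0$ is unchanged if each $\Lambda(m,d_l)$ is replaced by $\Lambda_{\alpha_l}(m,d_l)$.

*Step 2: express $G_0$ through $K$.* By definition,
$$G_0=\lambda\,g_r\Lambda(m,d_r)g_{r-1}\cdots\Lambda(m,d_1)g_0\,\kappa$$
for some $g_l\in\mathcal A$ independent of $m$. Expand each $g_l$ as a combination of operators $\Lambda(s_l,v_l)$. By (3), $G_0$ is a fixed linear combination of functions
$$K\Big(v_0+s_0\big(d_1+m(v_1+s_1(d_2+\cdots))\big)\Big).$$
Each argument is computed coordinate by coordinate. Its entries are below $s_0\cdots s_r\,m^r$, which is at most $m^k$ for large $m$. Once the size coordinates of the $d_l$ are fixed, each of these functions is a pullback of $K$ at admissible sizes.

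*Step 3: localize.* Let $m$ be large, admissible and divisible by the $q$ of Lemma 5.2. Fix the size coordinates of $d_l$ to be those of $mx_l+u_l$. Restrict its other coordinates to lie within $\eta m$ of $mx_l$. Call the resulting function $G$. It is nonzero at the point with $d_l=mx_l+u_l$ for all $l$.

By Lemma 5.2(a,c), on this box $\Lambda_{\alpha_l}(m,d_l)$ is constant along cosets of $W_l$. It vanishes except on finitely many cosets, each containing an integer point of the box at bounded distance from $mx_l$. By (b), each of these has $\Omega(m^{\dim W_l})$ integer points in the box. By Step 1, $G$ therefore satisfies the hypotheses of Lemma 6.2.

The implementation executes $O(m^{kc})$ multiplications, so $kc\ge\operatorname{width}(W)$. Apply (4) and let $k$ grow. ∎

### 6.3 The Upper Bound

**Lemma 6.4** (after [13, 18]). *Let $H=(H_0,\dots,H_p)$ be a fixed integer matrix with null space $W$. Let $i_t$ range over $[0,m)^{D_t}$, and let $\beta$ be a vector of integer parameters. Then*
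$$F[i_0]=\sum_{i_1,\dots,i_p}\Big[\sum_{t=0}^pH_ti_t=\beta\Big]\,x_1[i_1]\cdots x_p[i_p]$$
*can be computed in ATL at cost $O(m^{\max_tD_t}+m^{\operatorname{width}(W)})$.*

*Proof.* The case $p=0$ is a single bracket. Otherwise root an optimal tree at port $0$. For the set $B$ of ports below a vertex, put
$$X_B[s]=\sum_{i_B}[H_Bi_B=s]\prod_{t\in B}x_t[i_t].$$
Only integer vectors $s$ of size $O(m)$ occur, and we shift them to be nonnegative. We need $X_B[s]$ only when $\beta-s$ lies in the rational image of $H_{B^c}$. At a leaf $t$, the array costs $O(m^{D_t})$. At the root, $F[i_0]=X_{\{1,\dots,p\}}[\beta-H_0i_0]$.

At a node $\nu$ with child branches $B_1,B_2$, we sum $X_{B_1}[s_1]\cdot X_{B_2}[s_2]$ over $s_1+s_2=s$, under the guard
$$s_1\in\operatorname{im}H_{B_1},\qquad s_2\in\operatorname{im}H_{B_2},\qquad \beta-s_1-s_2\in\operatorname{im}H_{B_3}.$$
This produces every needed entry from needed entries of the children.

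The guard is a system of linear equations. Its solutions, if any, form a coset of the image of $W$ under $i\mapsto(H_{B_1}i_{B_1},H_{B_2}i_{B_2})$. On $W$, this map has null space $W^\nu$. So the guard holds at $O(m^{\delta_\nu(W)})$ points. ∎

**Proposition 6.5.** *Let $\iota$ be the largest number of axes of an input or output of $e$, and let $\sigma$ be the maximum of $\iota$ and all $w(K)$. There is a computable constant $C$ such that, for every $k$, one can construct a $k$-level implementation of cost $O(m^{k\sigma+C})$.*

*Proof.* By Taylor's formula, it suffices to contract each kernel $K$ with its inputs. Let $m$ be divisible by the $q$ of Lemma 5.2 for every kernel. If $y$ has digit vectors $d_1,\dots,d_k$, least significant first, then
$$K(y)=\lambda\,\Lambda(m,d_k)\cdots\Lambda(m,d_1)\,\kappa .$$
Replace each factor by $R(m,d_l)$ plus the sum of all pieces, and expand. The number of summands does not depend on $m$.

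A summand vanishes if it has more than $\ell$ factors $R$. It also vanishes if the sequence of components of its pieces is not live. Every other summand has the form
$$f\big(m,(d_l)_{l\in L}\big)\prod_{l\notin L}[d_l\in mx_l+u_l+V_l],\qquad|L|\le\ell,$$
where $f$ is a polynomial on each of finitely many Presburger sets.

A tiled program can refer to the digits of an index or size through the equation $y=\sum_lm^{l-1}d_l$. It can turn a digit $t$ into a scalar as $\sum_{j<m}[j<t]\cdot1$, and likewise $m$ itself. So it can tabulate $f$ at cost $O(m^{\ell D+1})$.

Treat the port digits at positions in $L$ as batch indices, with at most $m^{\ell D}$ values. For each value, what remains is a contraction as in Lemma 6.4. Its null space is $\bigoplus_{l\notin L}W_l$, where $W_l$ is the type of the $l$th piece.

These types come from one live sequence, which stays live when we delete repeated entries. Taking $\theta$ to be their frequencies shows that the width is at most $k\,w(K)$. Each port has at most $k\iota$ digits. So each contraction costs $O(m^{k\sigma})$. Multiplying by $f$ and summing over the batch indices of the inputs gives a total of $O(m^{k\sigma+\ell D+1})$. ∎

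### 6.4 The Optimal Exponent

**Theorem 6.6** (optimal simplification). *Let $e$ be an ATL program without black-box functions or relational predicates, as in §4.1. Then*
$$\sigma(e)=\max\Big(\iota,\ \max_Kw(K)\Big)$$
*is a rational number computable from $e$. No implementation of $e$, with any number of levels, has exponent below $\sigma(e)$. For every rational $\varepsilon>0$, one can construct an implementation with exponent $\sigma(e)+\varepsilon$.*

*Proof.* Rationality and computability were shown in §5.2. When all sizes equal $N-1$, the inputs and outputs alone cost $\Omega(N^\iota)$. Proposition 6.3 gives the rest of the lower bound. For the upper bound, take $k\ge C/\varepsilon$ in Proposition 6.5. ∎

Proposition 6.3 counts only multiplications. The lower bound therefore survives the addition of a free scan primitive, since a prefix sum can be written with a bracket and no multiplication. It also survives calls to uninterpreted functions, since we may interpret them as zero.

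## 7 Contractions and Derivatives

### 7.1 Plain Contractions

A *plain contraction* sums a product of $p\ge2$ distinct inputs. Its subscripts, including those of the output, are index variables $v$ with extents $n_v$, and every variable occurs in some subscript. Let $S(\nu)$ be the set of variables that occur in at least two branches of $\nu$.

**Corollary 7.1.** *Suppose an ordinary program has a kernel that is a nonzero constant multiple of the kernel of a plain contraction. Then there is a constant $\gamma$ such that, for all positive extents, the number of multiplications it executes is at least*
$$\frac1\gamma\min_T\max_{\nu\in T}\prod_{v\in S(\nu)}n_v .$$
*If a tiled implementation of it executes $O(N^c)$ multiplications, then $c\ge\min_T\max_\nu|S(\nu)|$.*

*Proof.* The kernel is supported on $\prod_vn_v$ points of a subspace $W$ with one coordinate per variable. A coset of $W^\nu$ contains at most $\prod_{v\notin S(\nu)}n_v$ of them. Apply Lemmas 5.1(a) and 6.1, and take the largest set of the cover.

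For the second claim, set all extents to $m^{k-1}$ and reindex by digits. Lemma 6.2 applies to the direct sum of $k-1$ copies of $W$, and gives $kc\ge(k-1)\operatorname{width}(W)$. Let $k$ grow by refinement. ∎

In particular, matrix multiplication has exponent $3$. Convolution of two vectors has exponent $2$: restrict the digits of both input indices to be below $m/2$, so that no carries occur, and apply Lemma 6.2 to copies of the plane $i_0=i_1+i_2$.

### 7.2 A Fractional Exponent

**Corollary 7.2.** *Program (1) has $\sigma=10/3$. No equivalent ordinary program executes $o(n^4)$ multiplications.*

*Proof.* The upper bound is the splitting of §2.1, with Lemma 6.4 applied to each part.

For the lower bound, write $k-1=k_1+k_2$, and put $S=m^{k_2}$ and $n=4m^{k-1}$. Let $u,v<m^{k-1}$, and substitute
$$a=4Sa_1+\alpha S+a_2,\qquad b=4Sb_1+b_2,\qquad c=4Sc_1+\beta S+c_2,$$
where the high parts have $k_1$ digits and the low parts have $k_2$. For $(\alpha,\beta)=(0,2)$ the bracket becomes $[a_1+b_1\le c_1]$. For $(1,0)$ it becomes $[a_1+b_1<c_1]$. The difference of these two pullbacks has the bracket $[a_1+b_1=c_1]$.

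Restrict the digits of $a_1$ and $b_1$ to be below $m/2$. Lemma 6.2 then applies to the direct sum of $k_2$ copies of the five-dimensional space $W$ of $(u,v,a,b,c)$ and $k_1$ copies of its subspace $W'$ where $a+b=c$. Let $k\to\infty$ with $k_1/k\to2/3$. It remains to find, in every tree, a node with
$$\tfrac23\delta_\nu(W')+\tfrac13\delta_\nu(W)\ge\tfrac{10}3 .$$

The output port has no indices, so we may delete it. Every tree on six leaves has a node with branch sizes $(2,2,2)$ or $(1,2,3)$. A vector of $W'$ with $(a,b,c)\ne0$ involves at least four ports, so it is not confined to a branch of that node. There are two cases.

- One branch is $\{A,B,C\}$ or $\{A',B',C'\}$. Then $\delta_\nu(W')=3$ and $\delta_\nu(W)=4$.
- Otherwise neither $u$ nor $v$ is confined to a branch. Then $\delta_\nu(W')=4$ and $\delta_\nu(W)\ge2$.

Both cases give at least $10/3$.

Finally, by Fact 4.2, the number of multiplications of an ordinary program is eventually a quasi-polynomial in $n$. If it were $o(n^4)$, it would be $O(n^3)$, which we have just excluded. ∎

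### 7.3 Second Derivatives Are Not Cheap

The Hessian diagonal of a least-squares loss is the usual Jacobi preconditioner, and its sum is the Laplacian. Both can be computed with one Hessian-vector product per coordinate. In this language, that method cannot be improved in general.

**Theorem 7.3.** *For every $r\ge1$ there is an ordinary program for a least-squares loss in $x\in\mathbb R^{n^r}$, with weights as further inputs, such that:*

- *the loss and its gradient cost $O(n^{r+1})$;*
- *its Laplacian in $x$ and its Hessian diagonal in $x$ both have $\sigma=2r+1$;*
- *every ordinary program for either of these executes $\Omega(n^{2r+1})$ multiplications.*

*Proof.* Let $x_0=x$ have $r$ axes. For $t=0,\dots,2r$, define a layer with weights $G_t$ by
$$x_{t+1}[z_1,\dots,z_r]=\sum_{z_0<n}G_t[z_0,\dots,z_r]\cdot x_t[z_0,\dots,z_{r-1}].$$
Write $x_{2r+1}=Ux$, and take the loss $\frac12\|Ux+x\|^2$. Each layer and its transpose cost $O(n^{r+1})$. So the loss, its gradient and any Hessian-vector product have that cost too. The diagonal, and hence the Laplacian, can be computed at cost $O(n^{2r+1})$.

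Summing the diagonal takes no multiplications, so it suffices to prove the lower bounds for the Laplacian. This equals $\|U\|_F^2+2\operatorname{tr}U+n^r$. Its part of degree one in every $G_t$ is
$$2\operatorname{tr}U=2\sum_{z_0,\dots,z_{2r}<n}\ \prod_{t=0}^{2r}G_t[z_t,\dots,z_{t+r}],$$
with subscripts taken modulo $2r+1$. This is twice a plain contraction. Every variable occurs in at least two of its ports, and every two variables share a port.

Fix any tree. For each variable $v$, the nodes $\nu$ with $v\in S(\nu)$ form a nonempty subtree. If two variables share a port, both subtrees contain the node next to that port. Pairwise intersecting subtrees of a tree have a common node, and at that node $|S(\nu)|=2r+1$. Corollary 7.1 gives both lower bounds. ∎
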